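# A Valence Law for Equivariant Graph Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation equivariant denoisers cannot copy a graph in one step. Over several steps, sampling noise breaks symmetry, and a well-designed denoiser might exploit it. We determine how fast this can happen in graph diffusion whose absorbing state is the empty graph. For every equivariant denoiser, however trained, and every schedule, producing any connected $n$-atom graph of valence at most $\Delta$ takes $\Omega(n^{1/(\Delta-1)})$ steps. The exponent rises to $1/(\Delta+1-\kappa)$ if every spanning tree has linearly many atoms of degree at least $\kappa$. All these exponents are attained. Up to logarithmic factors, copying almost every $\Delta$-regular graph takes $n^{1/(\Delta-1)}$ steps and copying a square grid takes $n^{1/3}$. An aligned denoiser needs one.

## 1. Introduction

Single-step retrosynthesis maps a product molecule to its reactants. Since most of the molecule survives a reaction, a model for this task must be able to copy graphs. Laabid et al. (2024) showed that, at full noise, the optimal equivariant denoiser for copying predicts only the overall frequencies of atom and bond types. They removed this obstacle by giving the denoiser the atom mapping.

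That result concerns one step and one loss. Once a few bonds have been sampled, the state is less symmetric, and an equivariant network can use the difference. Indeed, an asymmetric state can be completed in a single step. A denoiser obtained by distillation, by reinforcement learning or by hand might therefore spend a few steps making the nodes distinguishable and then write down the target. Whether equivariance limits the expressiveness of the generative model depends on whether such shortcuts exist.

For molecular graphs, the answer is governed by valence. Our contributions are as follows. **1) We prove a lower bound for all equivariant denoisers and all connected graphs of bounded valence.** It applies to approximate generation, and it survives the addition of $o(\log n)$ arbitrary bits per node. **2) We construct denoisers that match the bound** up to logarithmic factors, for every value of the exponent. **3) We locate the cause of the slowdown**, which disappears when the absorbing state is a visible mask symbol.

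## 2. Related Work

Equivariant functions preserve the symmetries of their inputs (Smidt et al., 2021). Remedies include random node features (Abboud et al., 2021), randomized canonicalization (Lawrence et al., 2025), canonical orderings (Zhou et al., 2026) and alignment (Laabid et al., 2024). Laabid et al. (2025) argue informally that many small steps can break symmetry, but inefficiently. We quantify this for the best possible denoiser. Diffusion towards the empty graph is also used to generate large sparse graphs (Chen et al., 2023).

Chanpuriya et al. (2021) and Jamadandi et al. (2026) study other limitations caused by independent edges. Recent lower bounds for masked diffusion concern samplers that use exact or approximate conditionals of the data distribution (Wen et al., 2026; Chen and Wang, 2026). They do not constrain a denoiser that departs from those conditionals on purpose, as ours may.

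## 3. Methods

We use the model of Laabid et al. (2024), which builds on Austin et al. (2021) and Vignac et al. (2023). A graph $\mathbf X$ on $n$ nodes has one *slot* for each node and one for each unordered pair. These take $K_a$ and $K_b$ values respectively, including the empty value $\perp$. A non-empty pair is a bond, and the degree of a node is its number of bonds.

Sampling starts from the state $\mathbf X_T$ with all slots empty. At step $t=T,\dots,1$, non-empty slots keep their values. Each empty slot $e$ independently takes the value $a\neq\perp$ with probability

$$\gamma_t\,D(\mathbf X_t,\mathbf Y,t)_{e,a}. \tag{1}$$

Here $D$ is the denoiser, $\mathbf Y$ is the conditioning graph, and the schedule consists of numbers $\gamma_t\in[0,1]$ with $\gamma_1=1$. The schedule of Laabid et al. gives $\gamma_t=1/t$. Our only assumption on $D$ is equivariance: $D(\mathbf{PX},\mathbf Y,t)=\mathbf PD(\mathbf X,\mathbf Y,t)$ for all permutations $\mathbf P$.

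Let $T^*(\mathbf Y)$ be the least $T$ for which some schedule and equivariant denoiser output a graph isomorphic to $\mathbf Y$ with probability at least $1/2$.

Our lower bound allows extra help. In a *$q$-tagged* sampler, each node receives one of $q$ tags before every step, chosen by an arbitrary rule that may use the whole history. The denoiser sees the tags and need only be equivariant when state and tags are permuted together. The case $q=1$ is the model above. With $q=n$, the tags can carry an atom mapping.

For $2\le\kappa\le\Delta$ and $0<\eta\le1$, let $\mathcal V_n(\Delta,\kappa,\eta)$ be the set of connected $n$-node graphs of maximum degree at most $\Delta$ in which every spanning tree has at least $\eta n$ nodes of degree at least $\kappa$. We call $\Delta-\kappa$ the *spare valence* and put

$$j=\Delta-\kappa+1.$$

A tree of maximum degree at most $\Delta$ has at least $(n-2)/(\Delta-1)$ non-leaves. For $n\ge4$, the class $\mathcal V_n(\Delta,2,1/(2\Delta))$ therefore contains **every** connected graph of maximum degree at most $\Delta$.

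### 3.1. Theoretical results on the number of steps

The first theorem shows that a fast sampler misses the entire class.

**Theorem 1.** *(The valence bound) Let $s=\lceil8/\eta\rceil$. There is $c>0$, depending only on $\Delta,\eta,K_a,K_b$, such that every $q$-tagged sampler with $T\le cn/q^s$ steps satisfies*

$$\Pr\Big[\mathbf X_0\text{ is within }cn/T^{j}\text{ bond edits of }\mathcal V_n(\Delta,\kappa,\eta)\Big]\le\exp\big(-cn/T^{j}\big). \tag{2}$$

*In particular, $T^*(\mathbf Y)=\Omega(n^{1/j})$ for every $\mathbf Y\in\mathcal V_n(\Delta,\kappa,\eta)$.*

App. A contains the proof. The idea is that a node cannot ask for exactly one partner from a pool of interchangeable ones. It can only set a rate, typically about $1/T$ per step. A node waiting for its $\kappa$-th bond exceeds its valence if $j+1$ bonds arrive together. This has probability about $T^{-(j+1)}$, and there are about $nT$ opportunities.

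Avoiding valence errors is far weaker than producing one prescribed graph, since each random bond is permanent and must fit into that graph. Nevertheless, the same number of steps can suffice. Below, all atoms are carbon and all bonds are single. We write *whp* for "with probability tending to one as $n\to\infty$".

**Theorem 2.** *(The valence bound is attained) Fix $\Delta\ge3$ and let $\Delta n$ be even. In each case below, an untagged equivariant denoiser with schedule $\gamma_t=1/t$ outputs a graph isomorphic to $\mathbf Y$ whp, using $n^{1/j}(\log n)^{O(1)}$ steps.*

*(a) $\kappa=2$, for all but a vanishing fraction of the $\Delta$-regular graphs $\mathbf Y$ on $n$ nodes.*

*(b) $\kappa=2$ and $\Delta=2d$, for the $d$-dimensional grid $\mathbf Y$ of side $n^{1/d}$.*

*(c) Any $3\le\kappa\le\Delta$, for some $\mathbf Y\in\mathcal V_n(\Delta,\kappa,1/(5\kappa^2))$.*

App. B contains the proof.

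### 3.2. Methods for breaking symmetry

**Growing identifiers** The denoiser of Theorem 2 grows a spanning forest of polylogarithmic-size trees, without deciding where they belong in $\mathbf Y$. Simultaneous bonds create misshapen trees, polynomially many when $j\ge2$. The rate is chosen so that none exceeds the valence. The penultimate step reveals a random half of the atom types, which makes the forest asymmetric. The last step fits the forest into $\mathbf Y$ exactly and fills in the remaining slots.

**A visible mask** In Eq. (1), deciding that two nodes are not bonded leaves no trace. If the absorbing state is a separate mask symbol, this decision is recorded and uses no valence.

**Proposition 3.** *(Two steps with a visible mask) Fix $\Delta$. If the absorbing state is a mask symbol distinct from $\perp$, then every all-carbon graph of maximum degree at most $\Delta$ is copied whp by some equivariant denoiser with a two-step schedule.*

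App. C contains the proof.

**Alignment** Given the atom mapping, the denoiser $\mathbf P^{\mathbf Y\to\mathbf X}\mathbf Y$ copies in one step (Laabid et al., 2024). The mapping amounts to $\log_2n$ bits per node. This is optimal up to a constant factor: by Theorem 1, copying a connected graph of bounded valence in $n^{o(1)}$ steps with constant probability requires $q\ge n^{1/s-o(1)}$.

## 4. Consequences

**Copying** Table 1 lists what the two theorems give for common targets.

Table 1: Steps needed by the best equivariant denoiser. The notation $\tilde\Theta$ hides powers of $\log n$.

| Target | $\Delta$ | $\kappa$ | $T^*$ |
|---|---|---|---|
| Every connected graph of valence at most 4 | 4 | 2 | $\Omega(n^{1/3})$ |
| Almost every $\Delta$-regular graph | $\ge3$ | 2 | $\tilde\Theta(n^{1/(\Delta-1)})$ |
| Square grid | 4 | 2 | $\tilde\Theta(n^{1/3})$ |
| Three-dimensional grid | 6 | 2 | $\tilde\Theta(n^{1/5})$ |
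| Path or cycle | 2 | 2 | $\Omega(n)$ |
| Every alkane, with explicit hydrogens | 4 | 4 | $\Omega(n)$ |

**Validity** Eq. (2) makes no reference to a particular target, so it also applies to reaction prediction and unconditional generation. For fixed $T$ and valence four, whp a sample needs $\Omega(T^{-3})$ bond edits per atom to become one valid molecule. No architecture or training objective within the model improves this rate.

### 4.1. Conclusion

Equivariance limits the expressiveness of diffusion from the empty graph, and spare valence gives the sharp exponent for each class $\mathcal V_n$ covered by Theorem 2. Individual graphs may be harder than their class requires. The results are asymptotic, with unoptimized constants and logarithms. The denoisers of Theorem 2 are constructed by hand, and we do not claim that cross-entropy training finds them.

## Appendices

App. A proves Theorem 1, App. B proves Theorem 2, and App. C proves Proposition 3.

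## A. Proof of the Valence Bound

Constants depend only on $\Delta,\eta,K_a,K_b$. Since $1\le T\le cn$, we may assume $n$ is large.

### A.1. One step

**Definitions** Condition on the history and the current tags. Let $p_{uv}$ be the probability that the pair $uv$ receives a new bond in this step. These probabilities are invariant under automorphisms of the tagged state.

For a node $u$, sort the numbers $p_{uv}$ as $p^{(1)}\ge p^{(2)}\ge\cdots$. Call $v$ a *favourite* of $u$ if $p_{uv}>p^{(\Delta+1)}$. Each node has at most $\Delta$ favourites. In this appendix, a connected component is *small* if it has at most $s$ nodes, and *large* otherwise.

**Lemma 1.** *(Symmetry leaves few favourites) At step $t$ there is a set $W_t$ of at most $C_1q^s$ nodes with the following property. If $v$ is a favourite of $u$, they lie in different components, and one of these components is small, then $v\in W_t$.*

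*Proof.* Let $K=O(q^s)$ be the number of isomorphism types of tagged small components with one distinguished node.

Suppose the component of $v$ is small and its type occurs at least $\Delta+2$ times. At least $\Delta+1$ of these copies avoid $u$. Swapping two of them is an automorphism fixing $u$, so at least $\Delta+1$ nodes $v'$ have $p_{uv'}=p_{uv}$. Then $v$ is not a favourite. The remaining small components contain at most $s(\Delta+1)K$ nodes, which we put in $W_t$.

Now suppose the component of $v$ is large, so that of $u$ is small. Two nodes in small components that have the same distinguished type are related by an automorphism fixing all large components pointwise. They therefore have the same favourites in large components. We add these at most $\Delta K$ nodes to $W_t$. □

**Lemma 2.** *(Progress risks overflow) Let $\lambda$ be the sum of $p_{uv}$ over the non-favourites $v$ of $u$, and let $x=\min(\lambda,1)$. For $1\le a\le\kappa$,*

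$$\Pr[u\text{ gains at least }a\text{ bonds to non-favourites}]\le x^a,$$

$$\Pr[u\text{ gains at least }a+j\text{ bonds}]\ge c_1x^{a+j}.$$

*Proof.* The first probability is at most $\min(1,\lambda^a/a!)$, by a union bound.

For the second, let $\sigma=\sum_{i\ge\Delta+1}p^{(i)}$, so that $\lambda\le(\Delta+1)\sigma$. Split the sorted list into $\Delta+1$ groups by index modulo $\Delta+1$. Each group has total probability at least

$$\sum_{k\ge1}p^{(k(\Delta+1))}\ge\frac{\sigma}{\Delta+1}\ge\frac{x}{(\Delta+1)^2}.$$

Each group thus yields a bond with probability at least $x/(2(\Delta+1)^2)$, independently of the others. The claim follows because $a+j\le\Delta+1$. □

### A.2. Proof of Theorem 1

Process the sampled bonds in time order, with a fixed order inside each step. Keep those that do not close a cycle. They form a forest $F$ with the same components as the state.

Suppose $u$ has degree $d<\kappa$ in $F$ before step $t$. Define two events:

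- $A_{u,t}$: the node $u$ gains at least $\kappa-d$ bonds to non-favourites in step $t$.
- $B_{u,t}$: the node $u$ gains at least $\Delta+1-d$ bonds in step $t$.

If $d\ge\kappa$, both events are empty. Let $N_A$ and $N_B$ count the events of each kind that occur. Put $b=cn/T^j$, and let $E$ be the event that $\mathbf X_0$ is within $b$ bond edits of some $G\in\mathcal V_n(\Delta,\kappa,\eta)$.

**Counting on $E$** The total excess $\sum_u(\deg u-\Delta)^+$ of $\mathbf X_0$ is at most $2b$. Each event $B_{u,t}$ raises the excess of $u$ by at least one, so

$$N_B\le2b. \tag{3}$$

The forest $F$ has at least $n-1-b$ bonds. Delete the at most $b$ bonds absent from $G$, and extend the rest to a spanning tree of $G$. This adds at most $2b$ bonds. Hence at least $\eta n-4b$ nodes have final degree at least $\kappa$ in $F$.

Each such node triggers $A_{u,t}$ when its degree in $F$ first reaches $\kappa$ or more, unless one of its $F$-bonds went to a favourite. By Lemma 1, such a bond either joined two large components or went to a node of $W=\bigcup_tW_t$.

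There are at most $n/s$ bonds of the first kind. Indeed, the sum of $\min(|C|,s)$ over the components $C$ of $F$ starts at $n$, never increases, and drops by $s$ at each such bond. The second kind affects at most $\sum_{v\in W}\deg v\le\Delta|W|+2b$ nodes $u$. For $c$ small enough,

$$N_A\ge\eta n-\frac{2n}{s}-6b-\Delta C_1q^sT\ge\frac{\eta n}{2}. \tag{4}$$

**An exponential moment** Fix $0<\theta\le1/2$, and let $f_u=\exp(\theta\mathbb 1_{A_{u,t}}-\mathbb 1_{B_{u,t}})$. Checking the four cases gives $f_u^2\le1+4\theta\mathbb 1_{A_{u,t}}-\frac12\mathbb 1_{B_{u,t}}$. If $d\ge\kappa$, then $f_u=1$. Otherwise, conditionally on the history and tags, Lemma 2 with $a=\kappa-d$ gives

$$\mathbb Ef_u^2\le1+4\theta x^a-\frac{c_1}{2}x^{a+j}\le1+C_2\theta^{1+1/j},$$

where $C_2\ge1$. For the last inequality, the middle expression exceeds one only if $x^j<8\theta/c_1$, and $x^a\le x$.

Finner's inequality (Finner, 1992) states that $\mathbb E\prod_uf_u\le\prod_u(\mathbb Ef_u^2)^{1/2}$ for nonnegative functions of independent variables, provided each variable enters at most two functions. Here each pair enters only the functions of its endpoints. Applying the inequality at every step,

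$$\mathbb E\exp(\theta N_A-N_B)\le\exp\big(C_2nT\theta^{1+1/j}\big).$$

Take $\theta=(\eta/(4C_2T))^j$. Eqs. (3) and (4) and Markov's inequality give

$$\Pr[E]\le\exp(-\theta\eta n/4+2b).$$

For $c$ small enough, $\theta\eta n/4\ge3b$, which proves Eq. (2). □

## B. Proof that the Valence Bound Is Attained

Throughout, $n$ is large and

$$\ell=2\lceil3\log_2n\rceil,\quad L=\ell^3,\quad z=n^{1/j},\quad \varepsilon=\frac1{z\ell^{30}},\quad p=\frac\varepsilon n,$$

$$R=\lceil n^{1-1/(2j)}\rceil,\qquad r=\lceil n/\ell^2\rceil.$$

We write $P_h$ for the path on $h$ nodes.

If $\kappa\ge3$, we also use a tree on $\ell$ nodes called the *tile*. Take a path of $\lceil\ell/\kappa^2\rceil$ nodes and attach legs of lengths $1,\dots,\kappa-2$ to each of them. Use the remaining nodes to extend the two ends by tails of different lengths, both at least $\kappa$. The tile is asymmetric, has maximum degree $\kappa$, and has at least $\ell/\kappa^2$ nodes of that degree. Put $m=\lfloor n/(4\ell)\rfloor$. If $\kappa=2$, put $m=0$ and omit tiles everywhere.

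### B.1. Growing the forest

At each step, certain pairs joining different components are *open*, and each receives a bond independently with probability $p$. Node slots stay empty. A *stage* consists of $\lceil\ell^4/\varepsilon\rceil$ steps. There are three phases.

**Production** To produce a tree $S$ with quota $Q$, fix subtrees $P_2=S_2\subset S_3\subset\dots\subset S_{|S|}=S$, where $S_{i+1}$ adds a leaf at a node $w_i$ of $S_i$.

In stage 1, all pairs of isolated nodes are open as long as there are fewer than $Q$ components $P_2$. We call these components *seeds*. In stage $i$, for $2\le i<|S|$, isolated nodes are paired with every node $w$ whose component, rooted at $w$, is isomorphic to $(S_i,w_i)$.

We produce the tile with quota $m+R$, then $P_{\ell+1}$ with quota $r$, then $P_\ell$ with quota $r$.

**Coalescence** For $\ell$ stages, a pair is open if its nodes have degree at most one and lie in different components, each with fewer than $\ell$ nodes.

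**Extension** A node of degree at most one, outside the components isomorphic to the tile, is *short* if its component has fewer than $\ell$ nodes or if it is within distance $\ell/2$ of a node of degree at least three. For two stages, all pairs of a short node and an end of a component $P_\ell$ are open.

These rules are equivariant. They use at most $4\ell$ stages, hence $T_0\le5\ell^5/\varepsilon$ steps. We set $T=T_0+2=O(n^{1/j}\log^{35}n)$. Since $Tp\le1$, the process is realized in Eq. (1) by predicting a bond with probability $tp$ on each open pair.

### B.2. Properties of the forest

Define the *order* $o(C)$ of a component recursively. An isolated node has order zero. If $k\ge2$ components merge into one in a single step, the new order is the sum of their orders plus $k-2$. A component is *clean* if its order is zero, and *faulty* otherwise.

Let $\mathcal T$ be the family of trees with at most $L$ nodes and maximum degree at most $\Delta$. When $\kappa=2$, we also require $\sum_u(\deg u-2)^+\le\Delta-2$.

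**Lemma 3.** *(Faults are rare and mild) Whp, at all times every component belongs to $\mathcal T$, and at most $R$ nodes lie in faulty components.*

*Proof.* Let $\Psi=\sum_{C\text{ faulty}}z^{o(C)}$. Stop the process when a cycle appears or $\Psi\ge n/\ell^{12}$.

**Before stopping** Since $z^j=n$, all orders are at most $j-1$. Each merger therefore has at most $j+1\le\Delta$ parts. A node in an open pair has degree at most $\kappa-1$ and gains at most $j$ bonds in a step. So all degrees are at most $\Delta$.

If $\kappa=2$, a node gaining $i\ge1$ bonds raises $\sum_u(\deg u-2)^+$ by at most $i-1$. A merger of $k$ parts uses $k-1$ bonds with at least $k$ distinct endpoints, so it raises this sum by at most $k-2$. The sum over a component is thus at most $o(C)\le\Delta-2$.

In the first two phases, merging parts have at most $\ell$ nodes, so components have at most $\Delta\ell$ nodes. In the extension phase, every merger includes a copy of $P_\ell$. By induction, a component formed in that phase consists of at most $1+o(C)\le j$ components from the start of the phase, together with copies of $P_\ell$ attached directly to them. Its size is at most $j\Delta\ell(1+\Delta\ell)\le L$.

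Finally, faulty components contain at most $L\Psi/z\le R$ nodes.

**Stopping is unlikely** A given set of $k$ components merges in one step with probability at most $k^{k-2}(L^2p)^{k-1}$, by a union bound over spanning trees. A merger of two parts increases $\Psi$ only if both are faulty. The sum of $z^{o(C)}$ over all components is at most $2n$. Using $k^{k-2}/k!\le e^k$, the expected increase of $\Psi$ in one step is at most

$$L^2p\Big(\frac n{\ell^{12}}\Big)^2+\sum_{k\ge3}z^{k-2}(L^2p)^{k-1}(2en)^k=O(n\varepsilon\ell^{-18}).$$

The stopped value of $\Psi$ therefore has expectation $O(n\ell^{-13})$. It reaches $n/\ell^{12}$ with probability $O(1/\ell)$.

A cycle appears with probability at most $T_0\sum_{k\ge2}(nL^2p)^k=O(\ell^{17}\varepsilon)=o(1)$. □

**Lemma 4.** *(The final forest) Whp, after the three phases:*

*(i) there are at least $m$ tiles, and apart from $m$ of them, at most $3R$ components are not paths;*

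*(ii) each of $P_\ell$ and $P_{\ell+1}$ occurs at least $r/2$ times as a component;*

*(iii) there are no short nodes.*

*Proof.* Besides Lemma 3, two more events hold whp. First, no step adds more than $R$ bonds. This follows from a Chernoff bound, since the expected number is at most $n\varepsilon=o(R)$. Second, any node with at least $n/(2\ell^3)$ open pairs at every step of a stage gains a bond in that stage. This fails for a given node and stage with probability at most $e^{-\ell/2}\le n^{-4}$. We call the second event *progress*, and assume all three.

**Production** A run with quota $Q$ creates at most $Q+R$ seeds. Each clean component that is not an isolated node grows from a seed and has at most $\ell+1$ nodes. At most $(m+2r+4R)(\ell+1)+R<n/2$ nodes are therefore non-isolated during this phase.

Each quota is reached, since otherwise progress would leave no isolated nodes. By progress again, stage $i$ turns every clean $S_i$ into $S_{i+1}$ or into part of a faulty component. At most $R$ seeds end in faulty components. We obtain between $m$ and $m+2R$ clean tiles, and at least $r-R$ copies of each of $P_\ell$ and $P_{\ell+1}$. All other clean components are isolated nodes.

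Tiles are never touched again, and later mergers of two clean components join paths end to end. This proves (i).

**Coalescence** The number of components with fewer than $\ell$ nodes never increases. If it stayed above $n/\ell^3$, progress would make each of them grow in every stage, and none would survive $\ell$ stages. So at most $n/\ell^3$ remain, and there are at most $2n/\ell^3+R$ short nodes.

**Extension** Consider a leaf outside the tiles that is not short. All other nodes within distance $\ell/2$ of it have degree two, so they are in no open pair. Hence no new short nodes appear.

Each short node uses at most $\Delta$ copies of $P_\ell$, so $o(r)$ copies are used in total. This proves (ii). It also shows that a short node always has at least $r$ open pairs. A node that stayed short through both stages would gain two bonds, which is impossible. This proves (iii). □

### B.3. Fitting the forest into the target

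Let $G$ be a graph with a fixed Hamilton path. A *placement* of a tree is an embedding into $G$ whose image meets the path in maximal intervals separated by at least $\ell^2$ nodes. Its *zone* is the set of nodes within distance $\ell^2$ of the image, measured along the path. Call $G$ *roomy* if each tree in $\mathcal T$ has at least $n/\ell^{11}$ placements with pairwise disjoint zones.

The next proof sets aside flexible pieces to complete an exact cover, as in the absorbing method of Rödl et al. (2006).

**Lemma 5.** *(Exact embedding) Suppose $\mathbf Y$ has a spanning subgraph that is the disjoint union of $m$ tiles and a roomy graph $G$. Then every $n$-node forest with components in $\mathcal T$ that satisfies (i) and (ii) is isomorphic to a spanning subgraph of $\mathbf Y$.*

*Proof.* Send $m$ tiles of the forest to those of $\mathbf Y$. Let $R'=\lceil n^{1-1/(4j)}\rceil$.

Place the other non-path components one at a time. Each zone must avoid the earlier zones, the first $\ell^2$ nodes of the Hamilton path, and its last $R'$ nodes. There are $O(R'+R\ell^5)=o(n/\ell^{11})$ forbidden nodes. Each excludes at most one of the placements with disjoint zones, so a choice always exists.

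The uncovered part of the Hamilton path consists of $g\le3RL+1$ gaps. Each has at least $\ell^2$ nodes, and the last has at least $R'$. Reserve $2g\ell^2$ copies of each of $P_\ell$ and $P_{\ell+1}$, as (ii) allows. They contain $O(R\ell^6)=o(R')$ nodes.

In each gap except the last, lay unreserved paths end to end until the remaining length lies in $[\ell^2,\ell^2+L)$. These paths cannot run out, because the last gap alone is larger than the reserve. Every integer in this range is a sum of at most $2\ell^2$ terms equal to $\ell$ or $\ell+1$. Reserved paths therefore complete the gap exactly.

The paths left over have the same total size as the last gap, and they fill it. □

**Lemma 6.** *(Roomy graphs) A uniformly random $\Delta$-regular graph on $N$ nodes, with $3n/4\le N\le n$ and $\Delta N$ even, is whp roomy with respect to a Hamilton path whose ends are adjacent. For $\kappa=2$ and $\Delta=2d$, the $d$-dimensional grid on $n$ nodes is roomy.*

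*Proof.* **Regular graphs** Take a cycle on $N$ nodes, give each node $\Delta-2$ stubs, and pair the stubs uniformly at random. The result is simple with probability bounded away from zero. Conditioned on this and randomly relabelled, it is contiguous to the uniform $\Delta$-regular graph, meaning that the same properties hold whp in both models (Janson, 1995; Wormald, 1999, Sec. 4). It suffices to work in the pairing model. We obtain the Hamilton path by cutting the cycle at a fixed bond.

Fix a rooted tree in $\mathcal T$ and make $\lfloor N/\ell^{10}\rfloor$ successive attempts to embed it. Send the root to a uniformly random node. At each embedded node, assign its children to distinct unused directions among the two cycle bonds and the $\Delta-2$ stubs. Expose the partner of a stub when it is used.

Call the image of the root, and each node reached through a stub, a *landing*. Abandon the attempt if a landing falls within cyclic distance $4L$ of an end of the path or of an earlier landing from any attempt.

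There are at most $NL/\ell^{10}$ landings in total. Given the past, each causes abandonment with probability $O(L^2/\ell^{10})$. An attempt thus fails with conditional probability $O(L^3/\ell^{10})=O(1/\ell)$.

In a completed attempt, the image is a union of intervals, each with at most $L$ nodes and exactly one landing. Completed attempts are therefore placements with disjoint zones. At least half the attempts succeed, except with probability $\exp(-\Omega(N/\ell^{10}))$. A union bound over the at most $L^L$ trees finishes this case.

**Grids** Use a Hamilton path that traverses the rows parallel to the first axis one after another. A tree in $\mathcal T$ splits into paths after deleting at most $2d-2$ bonds. Contracting these paths gives a tree with at most $2d-2$ edges. It embeds greedily in $\mathbb Z^{d-1}$, where every degree is $2d-2$.

Lay each path along its assigned row. Working outward from one path, shift each so that the deleted bond to its parent joins nodes with the same first coordinate. The image, with margins of $\ell^2$ in each row, fits in a box of size $O(L)\times O(1)^{d-1}$. The grid contains $\Omega(n/L)$ disjoint such boxes. □

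### B.4. Proof of Theorem 2

**The targets** In cases (a) and (b), take $G=\mathbf Y$ and apply Lemma 6.

In case (c), take a roomy $\Delta$-regular graph on $n-m\ell$ nodes from the proof of Lemma 6. Delete the bond between the ends of its Hamilton path, which none of the constructed placements uses. Join $m$ tiles in a chain by bonds between distinct leaves, and join another leaf to an end of the path. The resulting graph $\mathbf Y$ is connected and has maximum degree at most $\Delta$. Every spanning tree contains all tile bonds, so it has at least $m\ell/\kappa^2\ge n/(5\kappa^2)$ nodes of degree $\kappa$.

In all cases, Lemmas 3 to 5 show that whp the forest $\mathbf X_2$ is contained in a relabelling of $\mathbf Y$.

**Step $t=2$** Predict carbon at every node and no new bonds. Since $\gamma_2=1/2$, each node is independently marked as carbon with probability $1/2$. We show that these marks destroy all automorphisms, following the random colouring idea of Russell and Sundaram (1998).

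By (iii), there are no isolated nodes, and each leaf outside the tiles starts a path of $\ell/2$ nodes of degree at most two. These paths are disjoint, since an overlap would give a component with fewer than $\ell$ nodes. Except with probability $n^22^{-\ell/2}\le1/n$, they all carry different sequences of marks and no two tiles are marked alike.

An automorphism must then fix every tile pointwise, as tiles are asymmetric. It must also fix every other leaf. An automorphism of a tree that fixes all leaves is the identity. So $\mathbf X_1$ is asymmetric whp.

**Step $t=1$** For each isomorphism class of asymmetric states that can be completed to a copy of $\mathbf Y$, fix a representative $\mathbf Z$ and a completion $\mathbf Z'$. Define $D(\mathbf{PZ},\mathbf Y,1)=\mathbf{PZ}'$. This is well defined because $\mathbf{PZ}$ determines $\mathbf P$. On all other states, predict $\perp$ everywhere.

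This denoiser is equivariant. Since $\gamma_1=1$, the output is isomorphic to $\mathbf Y$ whp. □

## C. Proof that Two Steps Suffice with a Visible Mask

In the first step, unmask each slot with probability $1/(4\Delta)$, predicting carbon for nodes and "no bond" for pairs. The unmasked pairs form a random graph $H$ of constant density. Whp it is asymmetric (Erdős and Rényi, 1963) and, by a Chernoff bound, has maximum degree below $n/(2\Delta)$.

Two $n$-node graphs whose maximum degrees satisfy $2\Delta_1\Delta_2<n$ can be placed edge-disjointly on the same nodes (Sauer and Spencer, 1978). Some relabelling of $\mathbf Y$ therefore avoids $H$ and agrees with the current state. The second step outputs it, using the equivariant completion from App. B.4. □
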